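# Sharp rates and time horizons for the scaling limits and fluctuations of online least-squares SGD with smooth covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasubramanian, Ghosal and He showed that online least-squares Stochastic Gradient Descent (SGD) with smooth input covariance converges to an infinite-dimensional ODE or SDE, uniformly over the coordinates and over a fixed time interval $[0,\tau]$. We study how accurate these limits are and how long they last. We keep their moment assumptions and take dimension $d$, step-size $1/(dT)$, $\tau T$ iterations, noise variance $\sigma^2$, and a deterministic Lipschitz initial error. Errors are measured in the uniform norm and truncated at one. The worst-case error of the ODE limit has exact order
$$\frac{\tau^{1/3}}{\sqrt T}+\frac{\tau^{2/3}}{d}+\frac{\sigma}{d\sqrt T}\,\tau^{1/6}\sqrt{\log\tau}.$$
For the Gaussian fluctuations, the worst-case Wasserstein error over $\sigma=O(d)$ has exact order $\tau^{5/12}T^{-1/4}+\tau^{2/3}\sqrt T/d$. Thus, for $d\ge T$ and noiseless labels, the ODE limit holds when $\tau\ll T^{3/2}$ and the fluctuation limit holds when $\tau\ll T^{3/5}$. Beyond either horizon we construct a fixed input process for which the limit fails. In the moderate-noise regime with $d\ge T^{2/3}$, the worst-case horizon is $T$ up to logarithms.

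## 1 Introduction

Scaling limits replace the iterates of SGD by the solution of a differential equation. They are usually proved on a fixed time interval and then used to describe the algorithm at large times. This second step needs care when the input covariance has eigenvalues accumulating at zero. In that case the dynamics has no contraction rate, and new directions are still being learned at every time scale.

We study this question for the linear model $Y=X^\top\theta^*+\mathcal E$ in $\mathbb R^d$. Given independent copies $(x^t,\varepsilon^t)$ of $(X,\mathcal E)$, the error $\Delta\theta^t=\theta^t-\theta^*$ of online SGD with step-size $\eta$ satisfies
$$\Delta\theta^{t+1}_i=\Delta\theta^t_i-\eta\sum_{j=1}^d x^t_ix^t_j\Delta\theta^t_j+\eta x^t_i\varepsilon^t,\qquad 1\le i\le d.\tag{1.1}$$
Balasubramanian, Ghosal and He (2023), hereafter BGH, take the inputs to be discretizations of a smooth random function and regard (1.1) as a space-time field. For fixed $\tau$, they identify its limit in $C([0,\tau]\times[0,1])$ and its fluctuations. Their proofs use compactness and give no rates.

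We let $\tau$ grow with $d$ and $T$, and prove upper and lower bounds under their moment assumptions. The limits survive for polynomially long times, with a different exponent for each limit. In our main example, rare inputs first create an error that is small and spread over many coordinates. A slowly learned direction then gathers this error onto a few coordinates.

### 1.1 Preliminaries

Throughout, $d\ge4$, $T\ge2$ and $\tau\ge2$ are integers, $\sigma^2$ is the noise variance, and
$$\eta=\frac1{dT},\qquad h=\frac1T,\qquad n=\tau T,\qquad \beta=\frac{\sigma}{d\sqrt T}.$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1])$, and also use $\|\cdot\|$ for operator norms. For a space-time field $F$, let $\|F\|_\tau=\sup_{s\le\tau,\,x\in[0,1]}|F(s,x)|$. We compare random fields through
$$\mathsf W_\tau(F,G)=\inf\mathbb E\big[1\wedge\|F-G\|_\tau\big],$$
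where the infimum is over couplings. This distance is nondecreasing in $\tau$, and for fixed $\tau$ it metrizes weak convergence.

**Space-time interpolation.** As in BGH, $\overline\Theta^{d,T}$ is the bilinear interpolation of the values $\overline\Theta^{d,T}(t/T,i/d)=\Delta\theta^t_i$, where $\Delta\theta^t_0=\Delta\theta^t_1$.

### 1.2 Assumptions

Fix $K\ge K_0$, where $K_0$ is an absolute constant large enough to accommodate our examples. The constants in $\lesssim$ and $\asymp$ depend only on $K$.

**Assumption 1.1 (Admissible models).**

(a) $x^t_i=W_t(i/d)$, where the $W_t$ are independent copies of a centered continuous process $W$ on $[0,1]$. For all $x,y,z$,
$$\mathbb E W(x)^8\le K,\qquad \mathbb E\big[(W(x)-W(y))^4(1+W(z)^4)\big]\le K|x-y|^4 .$$

(b) $\varepsilon^t=\sigma\zeta_t$, where the $\zeta_t$ are i.i.d., independent of the inputs, and satisfy $\mathbb E\zeta_t=0$, $\mathbb E\zeta_t^2=1$, $\mathbb E\zeta_t^4\le K$.

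(c) $\Delta\theta^0_i=\Theta_0(i/d)$ for a deterministic $K$-Lipschitz function $\Theta_0$ with $\|\Theta_0\|_\infty\le K$.

The inequalities in (a) are contained in Assumption 1.2 of BGH, and they imply its other inequalities by Hölder's inequality. BGH also require $A(x,\cdot)\in C^1$, where $A(x,y)=\mathbb E W(x)W(y)$. Our upper bounds do not need this condition, and all our examples satisfy it. We also write $A$ for the integral operator $\mathbb E[W\otimes W]$.

### 1.3 Main results

Let $\xi_2,\xi_3$ be independent centered continuous Gaussian fields with
$$\mathbb E\,\xi_2(s,x)\xi_2(s',y)=(s\wedge s')A(x,y),$$
$$\mathbb E\,\xi_3(s,x)\xi_3(s',y)=\int_0^{s\wedge s'}\operatorname{Cov}\big(W(x)\langle W,\Theta(u)\rangle,\,W(y)\langle W,\Theta(u)\rangle\big)\,du .$$
The limiting objects solve
$$\partial_s\Theta=-A\Theta,\qquad dV=-AV\,ds+d\xi_2,\qquad dU=-AU\,ds+\frac\sigma d\,d\xi_2+d\xi_3,$$
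with $\Theta(0)=\Theta_0$ and $V(0)=U(0)=0$. In BGH, $\Theta$ is the low-noise limit and $\Theta+\beta V$ is the moderate-noise limit. The field $U$ is the limit of
$$U^{d,T}=\sqrt T\,(\overline\Theta^{d,T}-\Theta)$$
when $\sigma=O(d)$ and $T=o(d^2)$. We keep the coefficients $\beta$ and $\sigma/d$ at their finite-sample values, and we have written the covariance of $\xi_3$ directly as that of the interaction term in (1.1).

#### 1.3.1 Scaling limits

**Theorem 1.1 (ODE limit).** For every $\sigma\ge0$, with the supremum taken over admissible models of noise variance $\sigma^2$,
$$\sup\mathsf W_\tau(\overline\Theta^{d,T},\Theta)\asymp1\wedge\Big(\frac{\tau^{1/3}}{\sqrt T}+\frac{\tau^{2/3}}d+\beta\,\tau^{1/6}\sqrt{\log\tau}\Big).$$

**Theorem 1.2 (SDE limit).** Suppose $K^{-1}\le\beta\le K$. With the same supremum,
$$1\wedge\Big(\frac\tau T\Big)^{1/4}\lesssim\ \sup\mathsf W_\tau(\overline\Theta^{d,T},\Theta+\beta V)\ \lesssim\Big(\frac\tau T\Big)^{1/4}\log^{5/2}\tau+\frac{\tau^{2/3}\sqrt{\log d}}d .$$

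#### 1.3.2 Fluctuations

**Theorem 1.3 (Fluctuations).** With the supremum taken over admissible models with $0\le\sigma\le Kd$,
$$\sup\mathsf W_\tau(U^{d,T},U)\asymp1\wedge\Big(\frac{\tau^{5/12}}{T^{1/4}}+\frac{\tau^{2/3}\sqrt T}d\Big).$$
The lower bound holds already for $\sigma=0$.

**Remark 1.4.** For fixed $\tau$, Theorems 1.1 and 1.3 give the optimal rates $T^{-1/2}+d^{-1}+\beta$ and $T^{-1/4}+\sqrt T/d$. These recover the conditions $\sigma^2=o(d^2T)$ and $T=o(d^2)$ of BGH. For growing $\tau$, the threshold on $\sigma^2$ for the low-noise phase drops by the factor $\tau^{1/3}\log\tau$.

**Remark 1.5.** Theorem 1.2 has a logarithmic gap, and we do not claim that its second term is sharp. Theorem 1.3 is not claimed to be sharp for each positive $\sigma$ separately. We do not treat the high-noise limit or the noise-dominated fluctuations of BGH.

### 1.4 Related work

**High-dimensional scaling limits of SGD.** The closest work is BGH. Ben Arous, Gheissari and Jagannath (2022) obtain limits for summary statistics, and Collins-Woodfin and Paquette (2023) compare quadratic statistics of least-squares SGD with those of a diffusion. Agrawalla, Balasubramanian and Ghosal (2025) prove Gaussian approximations for linear functionals of the iterate. These last three works do not address the uniform norm of the whole trajectory.

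**Rates for diffusion approximations.** Feng et al. (2020) bound weak errors uniformly in time under strong convexity. Cerrai et al. (2026) bound weak errors for smooth functionals in Hilbert space. Keslin and Wu (2026) couple finite-dimensional SGD with an Ornstein–Uhlenbeck process on a fixed interval. Under four moments their rate is the fourth root of the step-size, up to logarithms. We know of no earlier bound, upper or lower, on the horizon of the limits in BGH.

**Strong approximation.** We need a vector version of the scalar inequality of Sakhanenko (1985). The versions of Götze and Zaitsev (2011) and Mies and Steland (2022) depend on the spectrum or on the dimension. The dimension-free result of Fang et al. (2026) concerns identically distributed summands and loses a logarithm. We therefore prove the form we need as Lemma 3.3. Its proof combines the martingale embeddings of Eldan, Mikulincer and Zhai (2020) with a dyadic decomposition in the spirit of Komlós, Major and Tusnády (1975).

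**Other borrowed ideas.** The covariance induction in Section 4.3 is standard for least-squares SGD (Bach and Moulines, 2013). Uniform bounds obtained by interpolating with a kernel norm are familiar in kernel regression (Fischer and Steinwart, 2020). Example 4 uses the classical single-jump obstruction to strong approximation (Breiman, 1967).

## 2 Applications and examples

### 2.1 Time horizons

The three theorems immediately give the following.

**Corollary 2.1.** Let $d,T\to\infty$, with $\tau$ and $\sigma$ depending on $(d,T)$.

(a) The worst-case error in Theorem 1.1 tends to zero if and only if $\tau\ll\min(d,T)^{3/2}$ and $\sigma^2\ll d^2T/(\tau^{1/3}\log\tau)$.

(b) The worst-case error in Theorem 1.3 tends to zero if and only if $\tau\ll\min\{T^{3/5},(d^2/T)^{3/4}\}$.

(c) Suppose $d\ge T^{2/3}$ and $K^{-1}\le\beta\le K$. The worst-case error in Theorem 1.2 tends to zero if $\tau\ll T/\log^{10}T$, and only if $\tau\ll T$.

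A worst-case model may depend on $(d,T,\tau)$, whereas BGH fix the process $W$. Fixing it does not improve the exponents $3/2$ and $3/5$.

**Theorem 2.2 (A fixed input process).** Let $\sigma=0$, and take any sequence of triples $(d,T,\tau)$ with $d\ge T\to\infty$.

(a) If $\tau/T^{3/2}\to\infty$, there is a single admissible pair $(W,\Theta_0)$ with $\limsup\mathsf W_\tau(\overline\Theta^{d,T},\Theta)>0$.

(b) If $\tau/T^{3/5}\to\infty$, there is a single admissible pair $(W,\Theta_0)$ with $\limsup\mathsf W_\tau(U^{d,T},U)>0$.

In both cases $W$ has $C^\infty$ paths and $\mathbb E\|W\|_{C^1}^8<\infty$.

### 2.2 Specific examples

Fix a smooth nonincreasing function $\varphi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Define a wide bump and a narrow spike by
$$\chi(x)=\varphi(x),\qquad\psi(x)=\tau^{1/6}\varphi\big(\tau^{1/3}(1-x)\big).\tag{2.1}$$
Then $\chi\psi=0$, both functions have $L^2$ norm of order one, and $\|\tau^{-1/2}\psi\|_{C^1}\lesssim1$. Below, each $\pm$ is an independent fair sign and $c_0=10^{-3}$.

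**Example 1 (Rare inputs and a slow spike).** Let $1/n\le p\le q\le1-p$, $\ 0<\kappa\le c_0/(np)$ and $\mu=c_0/(nq)$. Set
$$W=\begin{cases}\pm\sqrt{\kappa T}\,\chi&\text{with probability }p\quad\text{(a rare input)},\\ \pm\sqrt{\mu T}\,(\chi+\psi)&\text{with probability }q\quad\text{(a common input)}.\end{cases}$$
With the remaining probability, $W$ is symmetric and vanishes on $S=\{\chi+\psi>0\}$. Take $\sigma=0$, and $\Theta_0=\chi$ on $S$.

**Proposition 2.3.** In Example 1, let $\chi,\psi\ge0$ be any smooth functions with $\chi\psi=0$. Assume that $\|f\|^2$ and $d^{-1}\sum_{i=1}^df(i/d)^2$ lie in $[\frac18,2]$ for $f=\chi,\psi$. Let $x_0\in\{1/d,\dots,1\}$ satisfy $\psi(x_0)>0$. There are absolute constants $c,C_0>0$ such that the following hold.

(a) If $\kappa=c_0/(np)$, then with probability at least $c$,
$$|\overline\Theta^{d,T}(\tau,x_0)-\Theta(\tau,x_0)|\ge c\,\psi(x_0)(np)^{-1/2}.$$

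(b) Suppose $p=1/n$, and either $q=1-p$ or $nq\kappa^2\ge C_0$. Then under every coupling, with probability at least $c$,
$$|U^{d,T}(\tau,x_0)-U(\tau,x_0)|\ge c\,\psi(x_0)\,\kappa\sqrt T .$$

**Example 2 (An interaction invisible on the grid).** With the functions (2.1), take $\sigma=0$, $\Theta_0=\chi$ and $W=\pm f$, where
$$f(x)=\tau^{-1/2}\psi(x)+d^{-1}\chi(x)\sin^2(\pi dx).$$

**Example 3 (Many spikes).** Let $m=\lfloor\tau^{1/3}\rfloor\le\sqrt d$. For $1\le k\le m$, let $\psi_k$ be a rescaled copy of a fixed smooth bump, supported in $(\frac{k-1}m,\frac km)$ and maximal on the middle half of that interval. Normalize it by $d^{-1}\sum_i\psi_k(i/d)^2=1$. Take $W=\tau^{-1/2}\sum_k\pm\psi_k$, $\Theta_0=0$, and Gaussian noise.

**Example 4 (One large label).** Take $W=\pm1$ and $\Theta_0=0$. Let $\zeta_t=\pm n^{1/4}$ with probability $1/n$, and $\zeta_t=\pm(1+n^{-1/2})^{-1/2}$ otherwise.

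**Remark 2.4.** Stronger moment assumptions cannot make the ODE limit uniform in time over the resulting class of models. For $\tau\le d^3$, take (2.1), $p=1/\tau$ and $q=1-p$ in Proposition 2.3(a). The inputs are then bounded in $C^1$ by an absolute constant, and the error is still at least of order $\tau^{1/6}/\sqrt T$.

**Remark 2.5.** The breakdown at $\tau\asymp T^{3/2}$ is not visible in the mean square error. For $\sigma=0$, $d\ge T$ and $\tau\le T^{3/2}$, Proposition 3.1 shows that the $L^2$ error at time $\tau$ is $O_{\mathbb P}(T^{-1/4})$.

## 3 Proof overview

In Sections 3–5 we assume
$$\tau\le\min(d,T)^{3/2},\tag{3.1}$$
since otherwise all three upper bounds are trivial.

Identify $\mathbb R^d$ with the space $\mathbb S\subset L^2([0,1])$ of step functions on the grid. Let $Pf(x)=f(\lceil dx\rceil/d)$, with $Pf(0)=f(1/d)$, and put $\hat W=PW$. Then (1.1) reads
$$\theta_{t+1}=(I-h\hat W_t\otimes\hat W_t)\theta_t+\beta\sqrt h\,\zeta_t\hat W_t,\qquad\theta_0=P\Theta_0 .$$
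We view any sequence $(f_t)$ as the path $f(s)=f_{\lfloor sT\rfloor}$. For every continuous field $F$,
$$\|\overline\Theta^{d,T}-F\|_\tau\le3\|\theta-F\|_\tau.\tag{3.2}$$
Indeed, on each cell $\overline\Theta^{d,T}$ is an average of the values of $\theta$ on that cell and on cells sharing one of its corners. All these values are within $\|\theta-F\|_\tau$ of the value of $F$ at that corner.

On $\mathbb S$ define $|f|_1^2=\|f\|^2+d\sum_{i=2}^d(f_i-f_{i-1})^2$. Then $\|f\|_\infty\le2|f|_1$ and $|f_i-f_j|\le|f|_1\sqrt{|i-j|/d}$. Assumption 1.1 and Jensen's inequality give
$$\mathbb E\big[|\hat W|_1^4(1+\|\hat W\|^4+\|W\|^4)\big]\lesssim1,\qquad\mathbb E\|W-\hat W\|^4\lesssim d^{-4}.\tag{3.3}$$

Let $\tilde W_t=\hat W_t\mathbf 1\{\|\hat W_t\|^2\le T\}$. Starting from $b_0=P\Theta_0$ and $v_0=0$, define
$$b_{t+1}=(I-h\tilde W_t\otimes\tilde W_t)b_t,\qquad v_{t+1}=(I-h\tilde W_t\otimes\tilde W_t)v_t+\sqrt h\,\zeta_t\tilde W_t .$$
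Let $\mathcal G$ be the event that $\tilde W_t=\hat W_t$ for all $t<n$. On $\mathcal G$ we have $\theta=b+\beta v$. By (3.3), $\mathbb P(\mathcal G^c)\lesssim nT^{-4}\le T^{-3/2}$, which is negligible in all three theorems.

**Proposition 3.1 (Noiseless part).** For $t\le n$ and $s\le\tau$ with $|s-th|\le h$,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|b-\Theta\|_\tau\big]\lesssim\frac{\tau^{1/3}}{\sqrt T}+\frac{\tau^{2/3}}d,\qquad\mathbb E\|b_t-\Theta(s)\|^2\lesssim\frac{\tau^{1/3}}T+\frac\tau{d^2}.$$

**Proposition 3.2 (Noise part).** We have $\mathbb E\|V\|_\tau\lesssim\tau^{1/6}\sqrt{\log\tau}$. Moreover, there is a coupling with
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|v-V\|_\tau\big]\lesssim\Big(\frac\tau T\Big)^{1/4}\log^{5/2}\tau+\Big(\frac\tau T\Big)^{1/2}+\frac{\tau^{2/3}\sqrt{\log d}}d.\tag{3.4}$$

The coupling comes from the following lemma, proved in Section 6.

**Lemma 3.3 (Gaussian coupling).** Let $X_1,\dots,X_n$ be independent centered vectors in a Euclidean space, with $\Lambda^4=\sum_t\mathbb E|X_t|^4<\infty$. They can be coupled with independent centered Gaussian vectors $Y_t$ of the same covariances so that $\Delta_k=\sum_{t\le k}(X_t-Y_t)$ has the following property. Let $(u_x)$ be any deterministic family indexed by a finite subset of $[0,1]$, with $|u_x|\le1$ and $|u_x-u_y|\le H|x-y|^{1/2}$ for some $H\ge2$. Then
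$$\mathbb E\max_{k,x}|\langle u_x,\Delta_k\rangle|\le C\Lambda\log^{3/2}H,$$
where $C$ is an absolute constant.

The exponents arise as follows. Over time $\tau$, the flow can turn an $L^2$ error into a uniform error that is $\tau^{1/6}$ times larger. The $L^2$ errors are $\tau^{1/6}/\sqrt T$ from sampling, $\sqrt\tau/d$ from the grid, and $(\tau/T)^{1/4}$ from the Gaussian approximation of the rescaled fluctuations. The examples show that each of these can occur together with the full amplification.

## 4 Proofs for the scaling limits

### 4.1 Semigroup estimates

Let $\mathcal H$ be the $L^2$ space of the law of $W$. Define $J:\mathcal H\to L^2([0,1])$ by $Jg=\mathbb E[gW]$, so that $A=JJ^*$. Put $\hat J=PJ$, $\ \hat A=\hat J\hat J^*=\mathbb E[\hat W\otimes\hat W]$, and $\bar u=1+u$.

**Lemma 4.1.** For $0\le u\le\tau$,
$$\|e^{-uA}J\|_{2\to\infty}\lesssim\bar u^{-1/3},\qquad\|Ae^{-uA}f\|_\infty\lesssim\bar u^{-1/3}\|A^{1/2}e^{-uA/2}f\|\lesssim\bar u^{-5/6}\|f\|.\tag{4.1}$$
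The same bounds hold for $\hat A,\hat J$. Furthermore,
$$\|e^{-uA}-e^{-u\hat A}\|\lesssim\frac{\bar u^{1/2}}d,\qquad\|e^{-uA}J-e^{-u\hat A}\hat J\|_{2\to\infty}\lesssim\frac{\bar u^{1/6}}d,\qquad\|Ae^{-uA}-\hat Ae^{-u\hat A}\|_{2\to\infty}\lesssim\frac{\bar u^{-1/3}}d.\tag{4.2}$$

*Proof.* By Cauchy–Schwarz, $Jg$ has Lipschitz constant $\lesssim\|g\|$. Hence $\|J-\hat J\|_{2\to\infty}\lesssim1/d$. Let $w=\bar u^{-1/3}$, which is at least $1/d$ by (3.1). Averaging over an interval of length $w$ gives
$$\|Jg\|_\infty\lesssim w^{-1/2}\|Jg\|+w\|g\|,\tag{4.3}$$
and likewise for $\hat J$. Take $g=e^{-uJ^*J}f$. Then $Jg=e^{-uA}Jf$ and $\|Jg\|\lesssim\bar u^{-1/2}\|f\|$, which proves the first bound in (4.1). The others follow from $Ae^{-uA}=(e^{-uA/2}J)(J^*e^{-uA/2})$.

Let $D=\begin{pmatrix}0&J\\J^*&0\end{pmatrix}$ on $L^2\oplus\mathcal H$, and define $\hat D$ similarly. Duhamel's formula gives $\|e^{iyD}-e^{iy\hat D}\|\lesssim|y|/d$. We claim that
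$$\|D^ke^{-uD^2}-\hat D^ke^{-u\hat D^2}\|\lesssim\bar u^{(1-k)/2}/d,\qquad k=0,1,2.\tag{4.4}$$
For $u\ge1$, apply Fourier inversion to $x^ke^{-x^2}$ at $x=\sqrt uD$ and $x=\sqrt u\hat D$. For $u\le1$, use the power series. The case $k=0$ contains the first bound in (4.2).

Next, write $Jg-\hat J\hat g=J(g-\hat g)+(J-\hat J)\hat g$. By (4.3),
$$\|Jg-\hat J\hat g\|_\infty\lesssim w^{-1/2}\big(\|Jg-\hat J\hat g\|+\|\hat g\|/d\big)+w\|g-\hat g\|.$$
Apply this first to $g=e^{-uJ^*J}f$ and then to $g=J^*e^{-uA}f$, with $\hat g$ defined using $\hat J$. We have $\|\hat g\|\le\|f\|$ in the first case and $\|\hat g\|\lesssim\bar u^{-1/2}\|f\|$ in the second. The differences on the right are blocks of the operators in (4.4). This gives the other two bounds in (4.2). ∎

For a bounded path $M$, the solution of $F(s)=M(s)-\int_0^sAF(u)\,du$ is
$$\mathcal RM(s)=M(s)-\int_0^sAe^{-uA}M(s-u)\,du .$$
Thus $\Theta=\mathcal R\Theta_0$, $\ V=\mathcal R\xi_2$ and $U=\mathcal R\xi_3+(\sigma/d)V$. Define $\hat{\mathcal R}$ using $\hat A$. Integrating (4.1) and (4.2) gives
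$$\|\hat{\mathcal R}M\|_\tau\lesssim\|M\|_\tau+\tau^{1/6}\sup_s\|M(s)\|,\qquad\|(\mathcal R-\hat{\mathcal R})M\|_\tau\lesssim\frac{\tau^{2/3}}d\sup_s\|M(s)\|.\tag{4.5}$$

We also need a discrete-time version. Suppose $f_{t+1}=(I-h\hat A)f_t+M_{t+1}-M_t$ and $f_0=M_0$. Then $f=\hat{\mathcal R}(M+\hat A\rho)$, where $\rho(s)=(s-h\lfloor sT\rfloor)f(s)$. By (4.1), we have $\|\hat Ag\|_\infty\lesssim\|\hat A^{1/2}g\|$ and $\|\hat A^2e^{-u\hat A}g\|_\infty\lesssim\bar u^{-4/3}\|\hat A^{1/2}g\|$. Hence
$$\|f-\hat{\mathcal R}M\|_\tau\lesssim h\max_{t\le n}\|\hat A^{1/2}f_t\|.\tag{4.6}$$

### 4.2 The noiseless part

*Proof of Proposition 3.1.* Let $\tilde A=\mathbb E[\tilde W\otimes\tilde W]$. By (3.3), $\|\hat A-\tilde A\|\lesssim h^3$. Since $h\|\tilde W_t\|^2\le1$,
$$\|b_{t+1}\|^2\le\|b_t\|^2-h\langle\tilde W_t,b_t\rangle^2 .$$
Hence $\|b_t\|\le K$, and $r_t=\mathbb E\langle\hat W_t,b_t\rangle^2$ satisfies $h\sum_{t<n}r_t\lesssim1+\tau h^3\lesssim1$. Hölder's inequality and (3.3) give
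$$\mathbb E\big[\|\hat W_t\|^2\langle\hat W_t,b_t\rangle^2\big]\lesssim r_t^{2/3}\big(\mathbb E\|\hat W\|^8\big)^{1/3}\lesssim r_t^{2/3},\qquad\mathbb E\big[|\hat W_t|_1^2\langle\hat W_t,b_t\rangle^2\big]\lesssim r_t^{1/2}.\tag{4.7}$$

Put $\hat Z_t=\hat A-\hat W_t\otimes\hat W_t$ and $M^b_t=h\sum_{k<t}\hat Z_kb_k$. This is a martingale. Doob's and Hölder's inequalities give
$$\mathbb E\max_t\|M^b_t\|^2\lesssim h^2\sum_tr_t^{2/3}\lesssim h\tau^{1/3},\qquad\mathbb E\max_t|M^b_t|_1^2\lesssim h^2\sum_tr_t^{1/2}\lesssim h\tau^{1/2}.$$
By (4.5), $\mathbb E\|\hat{\mathcal R}M^b\|_\tau\lesssim\sqrt h\,\tau^{1/3}$ and $\|\hat{\mathcal R}P\Theta_0-\Theta\|_\tau\lesssim\tau^{2/3}/d$. On $\mathcal G$, (4.6) applies with $M=P\Theta_0+M^b$, so
$$\|b-\Theta-\hat{\mathcal R}M^b\|_\tau\lesssim h+\tau^{2/3}/d\qquad\text{on }\mathcal G.\tag{4.8}$$
This proves the first claim.

For the second claim, use the decomposition into orthogonal terms
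$$b_t-(I-h\tilde A)^tb_0=h\sum_{k<t}(I-h\tilde A)^{t-1-k}(\tilde A-\tilde W_k\otimes\tilde W_k)b_k .$$
Since $0\preceq h\tilde A\preceq I$, (4.7) bounds its second moment by $Ch\tau^{1/3}$. The inequality $|(1-x)^t-e^{-tx}|\le x$ on $[0,1]$ and Duhamel's formula give
$$\|(I-h\tilde A)^t-e^{-s\hat A}\|\lesssim h+\tau h^3\lesssim h.$$
Finally, $\|e^{-s\hat A}b_0-\Theta(s)\|\lesssim\sqrt\tau/d$ by (4.2). ∎

### 4.3 The noise part

Applying (4.5) to the coupling error of the additive noise would cost a factor $\tau^{1/6}$. We avoid this loss by using a norm adapted to $\hat A$. Put $A_\tau=\hat A+\tau^{-1}I$ and $|f|_*^2=|f|_1^2+\|A_\tau^{-1/6}f\|^2$.

**Lemma 4.2.** $\mathbb E|\hat W|_*^4\lesssim1$.

*Proof.* Write $|f|_1=\|\mathsf Lf\|$ with $\mathsf L$ positive on $\mathbb S$. The eigenvalues of $\mathsf L^2$ are
$$1+4d^2\sin^2(\pi k/2d)\ge1+4k^2,\qquad0\le k<d,$$
so $\operatorname{tr}\mathsf L^{-3/2}\lesssim1$. Consider $F(z)=\mathsf L^{-3z/4}A_\tau^{-z/2}\hat W$ on the strip $0\le\operatorname{Re}z\le1$. On the two boundary lines,
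$$\|F(iy)\|=\|\hat W\|,\qquad\mathbb E\|F(1+iy)\|^2=\operatorname{tr}(\mathsf L^{-3/2}A_\tau^{-1}\hat A)\lesssim1 .$$
The function $\log\|F\|$ is subharmonic and bounded above. Seen from $2/3$, the harmonic measure of the line $\operatorname{Re}z=1$ is $\frac23\omega$ for a probability measure $\omega$. Jensen's inequality gives
$$\|F(2/3)\|^2\le\|\hat W\|^{2/3}\,\Xi^{2/3},\qquad\Xi=\int\|F(1+iy)\|^2\,\omega(dy),\qquad\mathbb E\Xi\lesssim1 .$$
Now $\|A_\tau^{-1/6}\hat W\|^2=\langle F(2/3),\mathsf L^{1/2}\hat W\rangle$ and $\|\mathsf L^{1/2}\hat W\|^2\le\|\hat W\|\,|\hat W|_1$. By Hölder's inequality and (3.3),
$$\mathbb E\|A_\tau^{-1/6}\hat W\|^4\le(\mathbb E\Xi)^{2/3}\big(\mathbb E\|\hat W\|^5|\hat W|_1^3\big)^{1/3}\lesssim1 .\qquad∎$$

*Proof of Proposition 3.2.*

**Step 1: removing the random interaction.** We first show by induction that $\mathbb E[v_t\otimes v_t]\preceq I$. If this holds at time $t$, then
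$$\mathbb E[v_{t+1}\otimes v_{t+1}]\preceq\mathbb E(I-h\tilde W\otimes\tilde W)^2+h\tilde A\preceq I .$$
Let $M^v_t=h\sum_{k<t}\hat Z_kv_k$. For any Hilbert seminorm $|\cdot|$ on $\mathbb S$, Doob's inequality now gives
$$\mathbb E\max_t|M^v_t|^2\lesssim\frac\tau T\,\mathbb E\big[|\hat W|^2\|\hat W\|^2\big].$$
We apply this with $|\cdot|_1$ and with $\|S_u\cdot\|$, where $S_u=\hat A^{1/2}e^{-u\hat A/2}$. The Hilbert–Schmidt norm is at most the $2\to\infty$ norm. Hence (4.1) gives $\mathbb E\|S_u\hat W\|^2=\|\hat Ae^{-u\hat A/2}\|_{\rm HS}^2\lesssim\bar u^{-5/3}$, and
$$\mathbb E\big[\|S_u\hat W\|^2\|\hat W\|^2\big]\le\big(\mathbb E\|S_u\hat W\|^2\big)^{2/3}\big(\|S_u\|^2\,\mathbb E\|\hat W\|^8\big)^{1/3}\lesssim\bar u^{-13/9}.$$
Since $\frac13+\frac{13}{18}>1$, integrating (4.1) yields $\mathbb E\|\hat{\mathcal R}M^v\|_\tau\lesssim(\tau/T)^{1/2}$. Also $\mathbb E\max_t\|\hat A^{1/2}v_t\|^2\le n\operatorname{tr}\hat A\lesssim n$. With $N_t=\sqrt h\sum_{k<t}\zeta_k\hat W_k$, (4.6) therefore gives
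$$\mathbb E\big[\mathbf 1_{\mathcal G}\|v-\hat{\mathcal R}N\|_\tau\big]\lesssim(\tau/T)^{1/2}.\tag{4.9}$$

**Step 2: the coupling.** We couple both driving noises now, for later use in Section 5. Let $s_t$ be uniform on $[th,(t+1)h]$, independently of everything else, and let $Z_t=A-W_t\otimes W_t$. Consider the independent centered vectors
$$X_t=\sqrt h\,\big(\zeta_t\hat W_t,\ PZ_t\Theta(s_t)\big)\in(\mathbb S,|\cdot|_*)\oplus(\mathbb S,|\cdot|_1).$$
The covariance of $X_t$ equals that of the increment of $(P\xi_2,P\xi_3)$ over $[th,(t+1)h]$. By Lemma 4.2 and (3.3), $\sum_t\mathbb E|X_t|^4\lesssim\tau/T$. Apply Lemma 3.3, and extend the coupling to the data and to $(\xi_2,\xi_3)$ by sampling from the conditional laws.

By Doob's $L^4$ inequality, the largest oscillation of $(P\xi_2,P\xi_3)$ within one time step has expected norm $\lesssim(nh^2)^{1/4}=(\tau/T)^{1/4}$. The bound of Lemma 3.3 therefore extends from grid times to all $s\le\tau$. Put $N'_t=\sqrt h\sum_{k<t}PZ_k\Theta(s_k)$. Taking the $u_x$ to be multiples of the evaluations at grid points gives
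$$\mathbb E\|N-P\xi_2\|_\tau+\mathbb E\|N'-P\xi_3\|_\tau\lesssim(\tau/T)^{1/4}.\tag{4.10}$$

Next fix $u\le\tau$, and consider the functionals $f\mapsto\bar u(\hat Ae^{-u\hat A}f)(x)$ at grid points $x$. On the spectrum of $\hat A$,
$$\bar u^{2/3}\lambda^{1/2}e^{-u\lambda/2}(\lambda+\tau^{-1})^{1/6}\lesssim1 .$$
By (4.1), these functionals have norm $\lesssim1$ with respect to $|\cdot|_*$. Their Lipschitz constant in $x$ is $\lesssim\tau$. Lemma 3.3 gives
$$\mathbb E\|\hat Ae^{-u\hat A}(N-P\xi_2)\|_\tau\lesssim\bar u^{-1}(\tau/T)^{1/4}\log^{3/2}\tau .$$
Put $\hat V=\hat{\mathcal R}P\xi_2$. Integrating in $u$ and using (4.10), we obtain
$$\mathbb E\|\hat{\mathcal R}N-\hat V\|_\tau\lesssim(\tau/T)^{1/4}\log^{5/2}\tau.\tag{4.11}$$

**Step 3: the Gaussian fields.** In law, $\xi_2=J\mathcal B$ for a cylindrical Wiener process $\mathcal B$ on $\mathcal H$. Then $V(s)=\int_0^se^{-(s-u)A}J\,d\mathcal B(u)$, and $\hat V$ is given by the same formula with $\hat A,\hat J$. By Lemma 4.1,
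$$\operatorname{Var}V(s,x)+\operatorname{Var}\hat V(s,x)\lesssim\tau^{1/3},\qquad\operatorname{Var}(V-\hat V)(s,x)\lesssim\tau^{4/3}/d^2 .$$
This representation and the equation for $V$ show that its increments have standard deviation $\lesssim\tau(|s-s'|^{1/2}+|x-x'|)$. The same holds for $\hat V$ on each of the $d$ spatial cells. Dudley's entropy bound and (3.1) give
$$\mathbb E\|V\|_\tau\lesssim\tau^{1/6}\sqrt{\log\tau},\qquad\mathbb E\|V-\hat V\|_\tau\lesssim\tau^{2/3}\sqrt{\log d}/d .$$
Together with (4.9) and (4.11), this proves the proposition. ∎

### 4.4 Upper bounds in Theorems 1.1 and 1.2

Under (3.1) we have $\tau/T\le\tau^{1/3}$ and $\sqrt\tau\le d^{3/4}$. The right side of (3.4) is therefore $\lesssim\tau^{1/6}$, and so $\mathbb E[\mathbf 1_{\mathcal G}\|v\|_\tau]\lesssim\tau^{1/6}\sqrt{\log\tau}$. Since $\theta=b+\beta v$ on $\mathcal G$, Proposition 3.1 and (3.2) give the upper bound in Theorem 1.1.

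For Theorem 1.2 we may assume $\tau\le T$. Then $\tau^{1/3}T^{-1/2}\le(\tau/T)^{1/2}\le(\tau/T)^{1/4}$. The bound follows by applying both propositions to $\theta-\Theta-\beta V=(b-\Theta)+\beta(v-V)$. ∎

## 5 Proofs for the fluctuations

*Proof of the upper bound in Theorem 1.3.* Let $\delta=\tau^{5/12}T^{-1/4}+\tau^{2/3}\sqrt T/d$. We may assume $\tau\le T^{3/5}$. Then
$$\frac{\tau^{5/6}}{\sqrt T}+\frac{\tau^{7/6}}d+\frac{\tau^{2/3}\sqrt{\log d}}d\lesssim\delta.\tag{5.1}$$
The first term is the square of $\tau^{5/12}T^{-1/4}\le1$. The second is at most $\tau^{2/3}\sqrt T/d$. So is the third when $\log d\le T$, and otherwise it is $\lesssim T^{2/5}e^{-T/2}\lesssim T^{-1/4}$.

Use the coupling of Section 4.3. By (5.1), the right side of (3.4) is $\lesssim\delta$. Also $\sqrt T\beta=\sigma/d\le K$. In view of (3.2) and (4.8), it remains to bound
$$\sqrt T\hat{\mathcal R}M^b-\mathcal R\xi_3=\hat{\mathcal R}(\sqrt TM^b-N')+\hat{\mathcal R}(N'-P\xi_3)+\hat{\mathcal R}(P\xi_3-\xi_3)+(\hat{\mathcal R}-\mathcal R)\xi_3 .$$
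We bound the expected $\|\cdot\|_\tau$ norm of each term using (4.5).

1. The martingale $\sqrt TM^b-N'$ has as increments the conditionally centered versions of
$$-\sqrt h\,\hat W_t\big(\langle\hat W_t,b_t-\Theta(s_t)\rangle+\langle\hat W_t-W_t,\Theta(s_t)\rangle\big).$$
By (3.3) and Proposition 3.1, their second moments in $|\cdot|_1$ are $\lesssim h(\tau^{1/3}/T+\tau/d^2)$. Doob's inequality bounds the first term by $C\tau^{1/6}(\tau^{2/3}/\sqrt T+\tau/d)$.

2. By (4.10), the second term is $\lesssim\tau^{1/6}(\tau/T)^{1/4}=\tau^{5/12}T^{-1/4}$.

3. The increments of $\xi_3$ have variance $\lesssim|s-s'|+\tau|x-x'|^2$. Dudley's bound gives $\mathbb E\|P\xi_3-\xi_3\|_\tau\lesssim\sqrt{\tau\log d}/d$. The third term is thus $\lesssim\tau^{2/3}\sqrt{\log d}/d$.

4. Since $\mathbb E\sup_s\|\xi_3(s)\|\lesssim\sqrt\tau$, the fourth term is $\lesssim\tau^{7/6}/d$.

By (5.1), all four bounds are $\lesssim\delta$. ∎

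## 6 Proofs for the Gaussian coupling

We use two standard inequalities for $p\ge2$, both with absolute constants.

- A real continuous martingale started at zero satisfies $\|M_r\|_{L^p}\le C\sqrt p\,\|\langle M\rangle_r^{1/2}\|_{L^p}$ (Davis, 1976).
- Independent centered vectors in a Hilbert space with $|z_t|\le2$ satisfy $\|\sum_tz_t\|_{L^p}\le Cp\,\big(1+(\sum_t\mathbb E|z_t|^2)^{1/2}\big)$ (Pinelis, 1994).

*Proof of Lemma 3.3.* Normalize $\Lambda=1$. It suffices to construct one coupling such that, for every finite subset $\mathcal U$ of the unit ball,
$$\mathbb E\max_k\max_{u\in\mathcal U}|\langle u,\Delta_k\rangle|\lesssim\log^{3/2}(2|\mathcal U|).\tag{6.1}$$
The lemma then follows by chaining along nets of mesh $H^{-2}4^{-i}$, $i\ge0$. At level $i$ there are $O(H^24^i)$ links, each of norm $O(2^{-i})$.

**Step 1: embedding.** Realize $X_t$ as a measurable function of a real Brownian path on $[0,1]$, and write it as an Itô integral. Change time by the trace of its quadratic variation. This gives
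$$X_t=\int_0^\infty a_t(r)\,dB_t(r),\qquad|a_t(r)|=\mathbf 1\{r<\varrho_t\},$$
where $B_t$ is a real Brownian motion. The Burkholder–Davis–Gundy inequality in Hilbert space gives $\mathbb E\varrho_t^2\lesssim\mathbb E|X_t|^4$. We take these constructions independent for different $t$ and work in their joint filtration.

The integrals over $r>1$ have total variance $\sum_t\mathbb E(\varrho_t-1)_+\lesssim1$. Match them with independent Gaussian vectors of the same covariances. By Doob's inequality, this part contributes $O(1)$ to (6.1). It remains to treat
$$X^j_t=\int_{I_j}a_t\,dB_t,\qquad I_j=(4^{-j-1},4^{-j}],\qquad j\ge0 .$$

**Step 2: dyadic blocks.** Fix $j$, and call $t$ active if $\varrho_t>4^{-j-1}$. The expected number of active indices is $\lesssim16^j$. Split the indices into $2^\ell$ consecutive blocks, some possibly empty, with $\ell\le4j+C$ and at most two active indices per block on average.

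Each $t$ lies in $\ell+1$ dyadic unions of blocks. Let $\omega_t$ be the indicator vector of these unions, normalized to unit length, and put $\tilde a_t=a_t\otimes\omega_t$. For $r\in I_j$ define
$$Q=\sum_t\tilde a_t\tilde a_t^\top,\qquad R=(I+\mathbb EQ)^{1/2},\qquad L=\int_0^\infty e^{-yR}(Q-\mathbb EQ)e^{-yR}\,dy .$$
Then $RL+LR=Q-\mathbb EQ$, and hence $(R+L)^2=Q+I+L^2$.

For a unit vector $w$, we have $Lw=\sum_t(z_t-\mathbb Ez_t)$, where the vectors
$$z_t=\int_0^\infty e^{-yR}\tilde a_t\langle\tilde a_t,e^{-yR}w\rangle\,dy$$
are independent. Since $I\preceq R\preceq C4^jI$, we have $|z_t|\le1$. Minkowski's inequality gives
$$\Big(\sum_t\mathbb E|z_t|^2\Big)^{1/2}\le\int_0^\infty\|Re^{-yR}\|\,dy\lesssim j+1 .$$
Therefore $\|Lw\|_{L^p}\lesssim p(j+1)$.

**Step 3: the Gaussian vectors.** Enlarge the filtration by independent vector Brownian motions $B',B'',B'''$. On $I_j$ put
$$d\mathcal M=\sum_t\tilde a_t\,dB_t+dB'+L\,dB'',\qquad d\bar B=(R+L)^+d\mathcal M+\Pi\,dB'''.$$
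Here $(R+L)^+$ is the pseudoinverse, and $\Pi$ is the projection onto $\ker(R+L)$. The covariation rate of $\mathcal M$ is $(R+L)^2$. By Lévy's theorem $\bar B$ is a Brownian motion, and $d\mathcal M=(R+L)\,d\bar B$.

Since $R$ is deterministic and the intervals $I_j$ are disjoint, the vectors $\Gamma^j=\int_{I_j}R\,d\bar B$ are Gaussian and independent. The covariance of $\Gamma^j$ is that of $\sum_tX^j_t\otimes\omega_t$ plus $|I_j|I$. Using fresh randomness for each $j$, we can thus write
$$\Gamma^j=\sum_tY^j_t\otimes\omega_t+|I_j|^{1/2}g^j,$$
where the $Y^j_t\sim\mathcal N(0,\operatorname{Cov}X^j_t)$ and the standard Gaussian vectors $g^j$ are mutually independent. Let $Y_t$ be the sum of the $Y^j_t$ over $j$ and of the Gaussian vector from Step 1. The $Y_t$ are independent and have the required covariances. Moreover,
$$\sum_t(X^j_t-Y^j_t)\otimes\omega_t=\int_{I_j}\big(L\,d\bar B-L\,dB''-dB'\big)+|I_j|^{1/2}g^j .$$
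In any fixed unit direction, the right side has $L^p$ norm $\lesssim p^{3/2}(j+1)2^{-j}$.

**Step 4: maxima.** Fix $u\in\mathcal U$. An initial union of blocks is a disjoint union of at most $\ell+1$ dyadic unions. Hence the partial sum of $\langle u,X^j_t-Y^j_t\rangle$ at the end of any block has $L^p$ norm $\lesssim p^{3/2}(j+1)^22^{-j}$.

Within one block, the quadratic variation of $\sum_t\langle u,X^j_t\rangle$ is at most $4^{-j}$ times the number of active indices. This number is a sum of independent indicators with mean at most two, so its $L^{p/2}$ norm is $\lesssim p$. By Doob's inequality, the maximal partial sum within the block has $L^p$ norm $\lesssim p2^{-j}$. The same bound holds for the $Y^j_t$, which have the same variances.

Taking the maximum over the blocks and over $\mathcal U$, level $j$ contributes at most
$$C(2^\ell|\mathcal U|)^{1/p}p^{3/2}(j+1)^22^{-j}$$
to (6.1). Choose $p=8+\log|\mathcal U|$. Then $(2^\ell|\mathcal U|)^{1/p}\lesssim2^{j/2}$, and summing over $j$ proves (6.1). ∎

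## 7 Proofs for the examples from Section 2

### 7.1 Rare inputs and a slow spike

*Proof of Proposition 2.3.* Let $m_1=\|P\chi\|^2$ and $m_2=\|P\psi\|^2$. At grid points of $S$, the iterate has the form $\theta_t=y_t\chi-z_t\psi$. The vector $X_t=(y_t,z_t)^\top$ starts from $e_1$ and satisfies $X_{t+1}=(I-G_t)X_t$. The matrices $G_t$ are i.i.d. and equal
$$\kappa\begin{pmatrix}m_1&0\\0&0\end{pmatrix},\qquad\mu\begin{pmatrix}m_1&-m_2\\-m_1&m_2\end{pmatrix},\qquad0$$
for rare, common and other inputs, respectively.

Each $I-G_t$ has nonnegative entries and column sums at most one. Put $\bar G=\mathbb EG_t$ and $M=I-\bar G$. Since $\|\bar G\|_{1\to1}\le6c_0/n$, the matrix $M^j$ is entrywise within $0.01$ of $I$ for $j\le n$. Also $M_{21}=c_0m_1/n$, so
$$(M^j)_{21}=\sum_{i<j}M_{22}^{\,j-1-i}M_{21}(M^i)_{11}\ge0.9\,c_0m_1j/n .$$

We use the martingale decomposition
$$z_n-\mathbb Ez_n=-\sum_{t<n}e_2^\top M^{n-1-t}(G_t-\bar G)X_t.\tag{7.1}$$
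Suppose $j=n-1-t\ge n/2$, and consider the variable $e_2^\top M^jG_t\,\mathbb EX_t$.

- For a rare input it equals $\kappa m_1(M^j)_{21}\mathbb Ey_t\ge c\kappa$.
- For a common input it equals $\mu(m_1\mathbb Ey_t-m_2\mathbb Ez_t)\big((M^j)_{21}-(M^j)_{22}\big)$. This is negative, because $\mathbb Ey_t\ge0.99$ and $\mathbb Ez_t\le0.01$.
- For any other input it is zero.

Its variance is therefore $\gtrsim p\kappa^2$. Conditioning each term of (7.1) on $G_t$ shows that
$$\operatorname{Var}z_n\gtrsim np\kappa^2.\tag{7.2}$$

(a) Let $\iota_t$ equal $\kappa$, $\mu$ or $0$ according to the type of the input. The $t$-th term of (7.1) is bounded by $C(\iota_t+\mathbb E\iota_t)$. Here $\iota_t\le1/(np)\le1$ and $\sum_t\mathbb E\iota_t^2\lesssim1/(np)$. Burkholder's inequality gives $\mathbb E(z_n-\mathbb Ez_n)^4\lesssim(np)^{-2}$. Together with (7.2), this shows that for every real $a$,
$$\mathbb E(z_n-a)^2\gtrsim(np)^{-1},\qquad\mathbb E(z_n-a)^4\lesssim\big(\mathbb E(z_n-a)^2\big)^2 .$$
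Since $\overline\Theta^{d,T}(\tau,x_0)=-\psi(x_0)z_n$ and $\Theta$ is deterministic, the Paley–Zygmund inequality proves (a).

(b) The limiting equations have the same two-dimensional form on $S$. The matrices $G,\bar G$ are now formed with $m_1=\|\chi\|^2$ and $m_2=\|\psi\|^2$. The variable $Z=U(\tau,x_0)/(\sqrt T\psi(x_0))$ is Gaussian, with
$$\operatorname{Var}Z=\int_0^n\operatorname{Var}\big(e_2^\top e^{-(n-u)\bar G}\,G\,e^{-u\bar G}e_1\big)\,du .$$
The entrywise bounds on $M^j$ also hold for $e^{-u\bar G}=\lim_k(I-u\bar G/k)^k$. The argument for (7.2) therefore gives $\operatorname{Var}Z\ge c_1^2\kappa^2$ for an absolute constant $c_1>0$.

On the other hand, with probability $(1-1/n)^n\ge\frac14$ the algorithm sees no rare input. If $q=1-p$, then $z_n$ is deterministic on this event. In general, (7.1) applied under the conditional law bounds its conditional variance by $Cnq\mu^2\le C/(nq)$. In either case, for $C_0$ large, $z_n$ lies in a fixed interval of length $c_1\kappa/10$ with probability at least $0.2$.

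The Gaussian $Z$ gives probability at most $0.12$ to any interval of three times that length. Under any coupling, the distance between $Z$ and a given translate of $-z_n$ is thus at least $c_1\kappa/10$ with probability at least $0.08$. This proves (b). ∎

### 7.2 Lower bounds in Theorems 1.1–1.3

For Theorems 1.1 and 1.3 we may assume (3.1). Indeed, $\mathsf W_\tau$ is monotone in $\tau$, and both claimed rates are already of order one at $\tau=\lfloor\min(d,T)^{3/2}\rfloor$. It suffices to attain each term by a separate model.

A noiseless example gives a lower bound in Theorem 1.1 for every $\sigma$. To see this, add Gaussian label noise. The noiseless trajectory is the average of the trajectories driven by $(\varepsilon^t)$ and by $(-\varepsilon^t)$, and these two have the same law. Hence the noiseless error is at most twice the noisy error.

**The terms $\tau^{1/3}/\sqrt T$ and $\tau^{5/12}/T^{1/4}$.** Use Example 1 with the functions (2.1), $q=1-p$ and $x_0=1$. The norm conditions of Proposition 2.3 hold because $d\ge4$ and $\tau^{1/3}\le d$. Common inputs are bounded in $C^1$, so the model is admissible whenever $p(\kappa T)^4\le1$.

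First take $p=\tau^{-4/3}\ge1/n$ and $\kappa=c_0/(np)$. Then $p(\kappa T)^4=c_0^4$. Proposition 2.3(a) gives an error of order
$$\tau^{1/6}(np)^{-1/2}=\tau^{1/3}/\sqrt T.$$
Next take $p=1/n$ and $\kappa=c_0n^{1/4}/T\le c_0$. Again $p(\kappa T)^4=c_0^4$. Proposition 2.3(b) gives an error of order
$$\tau^{1/6}n^{1/4}/\sqrt T=\tau^{5/12}/T^{1/4}.$$

**The terms $\tau^{2/3}/d$ and $\tau^{2/3}\sqrt T/d$.** Example 2 is admissible since $\|f\|_{C^1}\lesssim1$. We have $\langle Pf,P\chi\rangle=0$, so SGD never moves and $\overline\Theta^{d,T}(\tau,1)=0$. In the continuum, $\langle f,\chi\rangle\gtrsim1/d$ and $\lambda=\|f\|^2\le2/\tau$. Therefore
$$|\Theta(\tau,1)|=\langle f,\chi\rangle\,\frac{1-e^{-\lambda\tau}}\lambda\,f(1)\gtrsim\frac{\tau^{2/3}}d .$$
Since $W\otimes W$ is deterministic, $U=0$. This proves both lower bounds.

**The term $\beta\tau^{1/6}\sqrt{\log\tau}$.** In Example 3 we have $d/m\ge2$. Hence $\|P\psi_k\|_\infty\asymp\sqrt m$ and $\|\psi_k\|_{C^1}\lesssim m^{3/2}\le\sqrt\tau$, so the model is admissible.

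Work in the span of the orthonormal vectors $P\psi_k$. There $h\hat A=I/n$ and $h\|\hat W_t\|^2=m/n$. Let $M_t=I-h\hat W_t\otimes\hat W_t$, $\ \Pi_t=M_{n-1}\cdots M_t$ and $\Pi_n=I$. Given the inputs, $\theta_n$ is centered Gaussian with covariance
$$\beta^2\sum_{t<n}\Pi_{t+1}(I-M_t)\Pi_{t+1}^\top\succeq\frac{\beta^2}2\sum_{t<n}\Pi_{t+1}(I-M_t^2)\Pi_{t+1}^\top=\frac{\beta^2}2(I-\Pi_0\Pi_0^\top).$$
We have $\|\mathbb E\Pi_0\|\le1/e$. A martingale decomposition as in (7.1) gives
$$\mathbb E\|\Pi_0-\mathbb E\Pi_0\|_{\rm HS}^2\le n(m/n)^2\le\tfrac14 .$$
So $\|\Pi_0\|\le0.97$ with probability at least $0.3$, and on this event the covariance is $\succeq c\beta^2I$. By Anderson's inequality, some coordinate of $\theta_n$ in this basis then exceeds $c\beta\sqrt{\log2m}$ in absolute value, with conditional probability at least $\frac12$. In that case
$$\|\theta_n\|_\infty\gtrsim\beta\sqrt{m\log2m}\asymp\beta\tau^{1/6}\sqrt{\log\tau},$$
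whereas $\Theta=0$. This completes the proofs of Theorems 1.1 and 1.3.

**The term $(\tau/T)^{1/4}$.** Example 4 is admissible, since $\mathbb E\zeta_t^2=1$ and $\mathbb E\zeta_t^4\le2$. All fields are constant in $x$. Consider the $2$-Lipschitz functional
$$\Phi(F)=\max_{t<n}|F((t+1)h)-(1-h)F(th)| .$$
We have $\Phi(\overline\Theta^{d,T})=\beta\sqrt h\max_t|\zeta_t|$. With probability at least $1-1/e$, this equals $\beta\sqrt h\,n^{1/4}=\beta(\tau/T)^{1/4}$.

The field $V$ is a scalar Ornstein–Uhlenbeck process, and each difference appearing in $\Phi(V)$ is a centered Gaussian of variance at most $2h$. Hence $\Phi(\beta V)\le C\beta\sqrt{h\log n}$ with probability at least $0.9$. This proves the lower bound in Theorem 1.2 when $n$ exceeds an absolute constant.

For the finitely many remaining pairs $(\tau,T)$, the variable $\Phi(\overline\Theta^{d,T})/\beta$ takes two values, while $\Phi(V)$ has no atoms. Neither law depends on $d$ or $\beta$, so the distance is bounded below in these cases too. ∎

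### 7.3 A fixed input process

*Proof of Theorem 2.2.* By monotonicity we may replace $\tau$ by $\min(\tau,T^2)$. We place one copy of Example 1 in each interval $(2^{-j},2^{-j+1})$, $j\ge1$.

Fix a smooth $\chi_j\ge0$ of unit $L^2$ norm, compactly supported in the left half of the $j$-th interval. Choose $a_j>0$ with $\sum_ja_j\|\chi_j\|_{C^1}\le1$. Put $\Theta_0=\sum_ja_j\chi_j$ and $q_j=2^{-j-1}$.

For each $j$, we first choose a small $\delta_j\in(0,1)$ and then a triple $(d,T,\tau)$ far along the given sequence. Let $\psi_j\ge0$ be a rescaled smooth bump of unit norm, with height of order $\delta_j\tau^{1/6}$ and width of order $\delta_j^{-2}\tau^{-1/3}$. Center it at a grid point near the middle of the right half of the interval. Take
$$\text{(a)}\quad p_j=\frac{\tau^{-4/3}}{\delta_j},\quad\kappa_j=\frac{c_0}{np_j};\qquad\qquad\text{(b)}\quad p_j=\frac1n,\quad\kappa_j=\frac{c_0\delta_jn^{1/4}}T .$$
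Far along the sequence, $\psi_j$ fits in its half-interval and its width is much larger than $1/d$. Also $1/n\le p_j\le q_j$ and $\kappa_j\le c_0/(np_j)$. In case (b), $nq_j\kappa_j^2$ is a fixed multiple of $\tau^{3/2}T^{-1/2}$, which tends to infinity. The hypotheses of Proposition 2.3 therefore hold.

In both cases $p_j(\kappa_jT)^4\le\delta_j^3$, and the common input has $C^1$ norm at most $C\delta_j^3q_j^{-1/2}+o(1)$. We can thus make the choices so that block $j$ contributes at most $2^{-j}$ to $\mathbb E\|W\|_{C^1}^8$.

Let $W$ be the rare input of block $j$ with probability $p_j$, its common input with probability $q_j$, and zero otherwise. This is well defined because $\sum_j(p_j+q_j)\le1$. The process is admissible and has smooth paths, and $A(x,\cdot)\in C^1$ by dominated convergence.

Inputs from other blocks vanish on the $j$-th interval. By Proposition 2.3 and linearity in $\Theta_0$, the error at the $j$-th chosen triple is at least
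$$\text{(a)}\quad c\,a_j\delta_j^{3/2}\,\tau^{1/3}T^{-1/2};\qquad\qquad\text{(b)}\quad c\,a_j\delta_j^2\,\tau^{5/12}T^{-1/4},$$
with probability bounded below by an absolute constant. By hypothesis, this quantity exceeds one if the triple is chosen far enough along the sequence. Hence $\mathsf W_\tau$ is bounded away from zero along the chosen subsequence. ∎
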